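\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}

\begin{document}
\title{A Short Proof that Over-Parametrized Two-Layer\\ ReLU Networks Learn beyond NTK}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a two-layer ReLU network trained on Gaussian inputs in $\mathbb R^d$ whose labels are a positive combination of the absolute values of $d$ orthonormal linear forms. Li, Ma and Zhang (2020) showed that truncated gradient descent from random initialization reaches population loss $O(d^{-1-Q})$, for an absolute constant $Q>0$, with polynomial width, time and sample size. We give a short, self-contained proof of their theorem for the same algorithm. The proof estimates one quantity, the Hessian of the potential in which the neurons of an infinitely wide network move. Its final value bounds the loss, and its time integral bounds the effect of finite width.
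\end{abstract}

\section{Introduction}

Under a suitable scaling, a wide neural network trained by gradient descent behaves like a kernel method with the Neural Tangent Kernel (NTK) \citep{jacot}. \citet{lmz} gave an early example in which gradient descent provably does better. For their class of targets, kernel methods of polynomial size have loss $\Omega(1/d)$, while a trained two-layer network has loss $O(d^{-1-Q})$.

Their convergence proof takes up most of a seventy-page paper. It treats the loss as an infinite sum of tensor decomposition problems, follows several classes of neurons through four substages, and passes to finite width by three separate error analyses. In this work we prove the same theorem in a few pages, without using any of their lemmas.

\subsection{Setup and Main Result}

Let $x\sim\mathcal N(0,I_d)$. The target and the learner are
\[
f^\star(x)=\sum_{k=1}^d a_k\,|{w_k^\star}^\top x|,\qquad
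f_W(x)=\frac1m\sum_{j=1}^m\|w_j\|\relu(w_j^\top x),
\]
where the $w_k^\star$ are orthonormal, $a_k\in[\frac1{\kappa d},\frac\kappa d]$ and $\sum_ka_k=1$. Write $L(W)=\E(f_W-f^\star)^2$, and write $\hat L(W)$ for the corresponding average over $N$ independent samples.

\paragraph{Algorithm.} Draw $w_1,\dots,w_m$ independently from $\mathcal N(0,I_d/d)$, and repeat the update
\begin{equation}\label{eq:alg}
w_j\leftarrow w_j-\eta\,\mathbf 1\{\|w_j\|^2\le1/\lambda\}\;m\nabla_{w_j}\hat L(W),\qquad 1\le j\le m.
\end{equation}
Stage 1 makes $\lceil d^2/(\eta C\log d)\rceil$ updates with $\lambda=\lambda_0$. Stage 2 makes $\Theta(d^{1+10Q}/\eta)$ updates with $\lambda=\lambda_1$ and returns $\hat W$. The factor $m$ in \eqref{eq:alg} is the mean-field normalization. \citet{lmz} leave it implicit in their pseudocode, but use it in their gradient formula and throughout their analysis.

\begin{theorem}[Main result]\label{thm:main}
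Fix $\kappa\ge1$, $\ell\ge1$ and $0<Q<1/100$, and let the constant $C$ be large enough in terms of $\kappa$ and $\ell$. There is a constant $A=A(\kappa,\ell,C)$ such that the following holds for all large $d$. If
\[
d^{-\ell}\le\lambda_0\le d^{-1},\qquad \eta,\lambda_1\le d^{-A},\qquad m,N\ge d^{A},
\]
then $L(\hat W)\le d^{-1-9Q}$ with probability at least $1-1/d$ over the initialization and the samples.
\end{theorem}

Taking $\ell$ to be an absolute constant gives Theorem 1.1 of \citet{lmz}. As there, neither $Q$ nor the degree of $1/\lambda_0$ depends on $\kappa$. Their kernel lower bound is a separate theorem, which we do not revisit.

The proof is shorter for four reasons.
\begin{itemize}
\item We use the kernel in closed form. By symmetry, one Hessian bound then controls every coordinate of the gradient, so no estimate is made tensor by tensor.
\item A convexity inequality shows that the product of two coordinates of a neuron grows slowly. This removes the separate analysis of neurons with several large coordinates.
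\item A maximum principle and an algebraic identity give the convergence of the neuron masses, in place of the case analyses of the first and last substages.
\item One energy inequality in function space passes to finite width in both stages. It replaces a sixteen-term expansion of the gradient error.
\end{itemize}

\subsection{Related Work}

\noindent\textbf{The original proof.} We keep the outline of \citet{lmz} and several of their ideas: sign symmetry at infinite width, a threshold on the initial coordinates, approximate equations for two masses per coordinate, and the use of energy dissipation to control the total mass. The logarithmic bound behind Proposition~\ref{prop:one}(a) and the division of the coupling error into average and individual parts also come from their paper.

\smallskip\noindent\textbf{Orthogonal targets with Gaussian inputs.} The tensor view of this loss is due to \citet{glm}. Later analyses treat tensor decomposition with a modified flow \citep{deflation} and layer-wise training with a correlation loss \citep{renlee}. The closest recent work is \citet{zxdf}, who point out the Lotka--Volterra form of the mass equations and compare the learner with a symmetrized finite network. Their theorem concerns polylogarithmically many target directions and a modified flow with weight decay, so it does not contain Theorem~\ref{thm:main}. We know of no earlier proof of that theorem other than the original one.

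\smallskip\noindent\textbf{From infinite to finite width.} The coupling error is driven by a local Hessian and a positive semidefinite interaction. This structure is used by \citet{lmz} and developed systematically by \citet{gwb}; see also \citet{mahankali}. Lemma~\ref{lem:energy} is a form of it that suits the ReLU. For smooth activations, \citet{gb} obtain polynomial width when $\int\sqrt L=O(\log d)$. The long plateau of Stage 1 violates that condition.

\smallskip\noindent\textbf{Classical tools.} The Lyapunov function in Lemma~\ref{lem:relax} is a version of Hilbert's projective metric \citep{birkhoff}. Quadratic energies for symmetric competition equations go back to \citet{macarthur}. The exponent $3/2$ in Lemma~\ref{lem:basic} is familiar from local convergence theory \citep{zgj}.

\medskip\noindent\textbf{Organization.} Section~\ref{sec:prelim} sets up the dynamics. Sections~\ref{sec:inf} and~\ref{sec:fin} state the steps of the argument at infinite and finite width. Appendices~\ref{app:inf} and~\ref{app:fin} prove them.

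\section{Preliminaries}\label{sec:prelim}

By rotation invariance we take $w_k^\star=e_k$. Put $\alpha_k=da_k\in[1/\kappa,\kappa]$ and $\phi_w(x)=\|w\|\relu(w^\top x)$. Norms and inner products of functions are those of $L^2(\mathcal N(0,I_d))$.

\paragraph{Gradient descent update.} To a function $F$ we associate the $2$-homogeneous potential
\[
V_F(w)=\tfrac{\pi d}{4}\langle F,\phi_w\rangle .
\]
Then $-\eta m\nabla_{w_j}L=h\nabla V_{f^\star-f_W}(w_j)$ with $h=8\eta/(\pi d)$. We let one update take time $h$, so the two stages last
\[
T_1=(1+o(1))\frac{8d}{\pi C\log d}\qquad\text{and}\qquad T_2=d^{10Q+o(1)}\le d^{1/10}.
\]

\paragraph{The kernel.} For unit vectors with $u^\top w=\rho$, the arc-cosine formula \citep{chosaul} gives
\begin{equation}\label{eq:kernel}
\tfrac\pi2\,\E|u^\top x||w^\top x|=\sqrt{1-\rho^2}+\rho\arcsin\rho=:1+\tfrac12\rho^2+g(\rho^2).
\end{equation}
The second derivative in $\rho$ is $(1-\rho^2)^{-1/2}$. Hence $g(p)=p^2/24+\cdots$ has nonnegative Taylor coefficients, and $g'(1)$ is finite. Put $c=g(1)=(\pi-3)/2$ and $\psi(p)=pg'(p)-g(p)$. On $[0,1]$ the function $g$ is convex, and
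\[
p^2/24\le g(p)\le cp^2,\qquad 0\le g'(p)-p/12=O(p^2),\qquad 0\le\psi(p)=O(p^2).
\]

\paragraph{The infinite-width process.} Call $w^0\sim\mathcal N(0,I_d/d)$ \emph{typical} if $|\sum_k\alpha_k(w_k^0)^2-1|\le d^{-1/4}$. By Bernstein's inequality this fails with probability at most $2e^{-\sqrt d/K}$, where $K$ depends on $\kappa$. Set $v(0)=w^0$ if $w^0$ is typical, and $v\equiv0$ otherwise. With $[t]=h\lfloor t/h\rfloor$, let
\begin{equation}\label{eq:flow}
\dot v=\nabla U_t(v),\qquad U_t=V_{f^\star-f_{[t]}},\qquad f_t=\E\,\phi_{v(t)}.
\end{equation}
In Stage 1, a neuron that reaches norm $R=\lambda_0^{-1/2}$ stops until the stage ends. In Stage 2 no neuron stops. On each interval of length $h$ the vector field is fixed and Lipschitz (Lemma~\ref{lem:basic}), so the process is well defined.

These rules commute with sign changes of the coordinates. By induction over the intervals, $U_t$ is even in each coordinate. We will use that
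\begin{equation}\label{eq:even}
\text{if $E$ is even in $w_k$ and $\nabla E$ is $\varepsilon$-Lipschitz, then }|\partial_kE(w)|\le\varepsilon|w_k|.
\end{equation}

\paragraph{Notation.} For a vector $w$, let $\bar w=w/\|w\|$ and $p_k=\bar w_k^2$. The letter $K$ denotes a large constant that may change at each occurrence. It depends on $\kappa$ and $\ell$ but \emph{not on $C$}, and so do the constants in $O(\cdot)$ and $\asymp$. The symbol $o(1)$ refers to $d\to\infty$ with all constants fixed. We write $y^\pm=\max(\pm y,0)$, and $\av$ for an average over $k\in[d]$. Differential relations hold almost everywhere. In a \emph{continuity argument} we assume some bounds on an initial time interval and strictly improve them there, which proves them for the whole stage.

\section{Overview of the Infinite-Width Case}\label{sec:inf}

\begin{theorem}[Infinite-width case]\label{thm:inf}
At the end of Stage 2, $\|f^\star-f_t\|^2\le K/(dT_2)$.
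\end{theorem}

We sort the neurons once, according to their initial direction.

\begin{definition}
Let $q_k=\alpha_k(w^0_k)^2/\sum_l\alpha_l(w^0_l)^2$ and $\theta_k=12/(\alpha_kT_1)$. Coordinate $k$ is \emph{marked} if $q_k>0.9\,\theta_k$. A typical neuron is \emph{rare} if it has a marked coordinate, and is in the \emph{bulk} otherwise. A rare neuron is an \emph{$i$-winner} if $q_i\ge1.1\,\theta_i$ and $q_k\le0.01\,\theta_k$ for all $k\ne i$.
\end{definition}

Put $n_k=d\theta_k/(2\alpha_k\log d)\asymp C$. A typical neuron has $q_k=(1+o(1))\alpha_k(w_k^0)^2$. The variables $\alpha_k(w_k^0)^2$ are independent, and for fixed $y>0$ they exceed $y\theta_k$ with probability $d^{-yn_k+o(1)}$. So for large $C$,
\begin{equation}\label{eq:tails}
\Pr[k\text{ is marked}]=d^{-0.9n_k+o(1)},\qquad \Pr[k\text{-winner}]=d^{-1.1n_k+o(1)}.
\end{equation}
We track the masses
\[
\beta_k=\tfrac d2\E[v_k^2;\text{bulk}],\qquad \gamma_k=\tfrac d2\E[v_k^2;\text{rare}],\qquad
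\Xi=\E\Big[\sum_{k\ne l}|v_kv_l|;\text{rare}\Big],
\]
together with
\[
s_k=\beta_k+\gamma_k,\quad r_k=\alpha_k-s_k,\quad b_k=\alpha_k-\gamma_k,\quad \Delta=\sum_kr_k,\quad M_k=\Delta+\tfrac12r_k .
\]
When the bulk neurons are spread over many coordinates and the cross mass $\Xi$ is small, these numbers nearly determine the potential.

\begin{lemma}[Form of the potential]\label{lem:field}
Let $\varepsilon_t=d\max_k\E[v_k^2p_k;\mathrm{bulk}]+d^2\,\Xi+d^{-2}$. As long as $\E\|v\|^2\le d$,
\begin{equation}\label{eq:hess}
\|\nabla^2U_t(w)\|\le K\big(\|M\|_\infty+\|b\|_\infty\|\bar w\|_\infty^2+\varepsilon_t\big)\qquad(w\neq0),
\end{equation}
and every solution of $\dot u=\nabla U_t(u)$ satisfies, with $p_k=\bar u_k^2$,
\begin{equation}\label{eq:rate}
\ddt\log u_k^2=M_k+b_kg'(p_k)-\sum_lb_l\psi(p_l)+O(\varepsilon_t).
\end{equation}
\end{lemma}

\subsection{Dynamic during Stage 1}

Truncation keeps the rare neurons negligible in this stage. The bulk quickly fits $\beta_k\approx\alpha_k$, which brings $p_k$ close to $q_k$. A small coordinate then follows $\dot p_k\approx\alpha_kp_k^2/12$, whose solution blows up before time $T_1$ exactly when $q_k>\theta_k$. To state the outcome, let $\Lambda_t(u)$ be the supremum of $\|\nabla^2U_t\|$ over the ball of radius $1/d$ about $u(t)$.

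\begin{proposition}[Stage 1]\label{prop:one}\leavevmode
\begin{enumerate}
\item[(a)] Let $\dot u=\nabla U_t(u)$ with $u(0)$ typical. If $t\le T_1$ and $\|u\|\le2R$ on $[0,t]$, then $\int_0^t\Lambda_s(u)\,\mathrm ds\le K\log d$. Bulk neurons have norm at most $K$, and $\int_0^{T_1}\sup_{\mathrm{bulk}}\Lambda_s(v)\,\mathrm ds\le K$.
\item[(b)] At time $T_1$ we have $\beta_k=\alpha_k+o(1)$, $\Delta=o(1)$ and $\gamma_k,\Xi\le d^{-10}$. Every unmarked coordinate of a typical neuron has $p_k\le d^{-1+o(1)}$. Every $i$-winner has $1-p_i\le K/d$ and $\|v\|\ge1/K$.
\end{enumerate}
\end{proposition}

\subsection{Dynamic during Stage 2}

Once the rare neurons are released, they compete with the bulk. We will show that
\begin{equation}\label{eq:lv}
\dot\beta_k=\beta_k\big(M_k+O(\epsilon)\big),\qquad \dot\gamma_k=\gamma_k(M_k+cb_k)+O(\epsilon),\qquad \epsilon=d^{-2/3}.
\end{equation}
Each $\gamma_k$ reaches a constant size in logarithmic time, and after that the residuals decay like $1/t$.

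\begin{proposition}[Stage 2]\label{prop:two}
Measure time from the start of Stage 2. There is $t_*\le KC\log d$ such that, for $t\le T_2$, we have $\E\|v\|^2\le K$ and
\[
\Lambda_t:=\sup_{w\ne0}\|\nabla^2U_t(w)\|\le\frac{K}{1+(t-t_*)^+}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
By homogeneity, $|U_t(w)|\le\Lambda_t\|w\|^2/2$. At the final time $[t]=t$, and $f^\star=\sum_ka_k(\phi_{e_k}+\phi_{-e_k})$. Therefore
\[
\tfrac{\pi d}4\|f^\star-f_t\|^2=2\sum_ka_kU_t(e_k)-\E\,U_t(v)\le K\Lambda_t\le K/T_2.\qedhere
\]
\end{proof}

\section{Overview of the Finite-Width Case}\label{sec:fin}

Time now runs over $[0,T]$ with $T=T_1+T_2\le d$. We write $B$ for any quantity of the form $d^{KC}$. We take $\delta$ to be an inverse power of $d$ that is small compared with all the finitely many $1/B$ below. We then choose $A$ so that $h,\lambda_1,1/m,1/N\le\delta^{20}$.

Let $w_j(t)$ be the linear interpolation of the iterates, and let $v_j(t)$ be the neuron of \eqref{eq:flow} with $w^0=w_j(0)$. The $v_j$ are independent, and $\|v_j\|\le B$ by truncation and Proposition~\ref{prop:two}. Define
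\[
\xi_j=w_j-v_j,\qquad z_t=f_{[t]}-f_{W(t)},\qquad \sigma_t=\Big\|f_{[t]}-\frac1m\sum_j\phi_{v_j(t)}\Big\|.
\]
The first lemma disposes of the sample size and the step size.

\begin{lemma}[Sampling and discretization]\label{lem:sample}
With probability $1-O(d^{-2})$ we have $\sigma_T^2+\int_0^T\sigma_t^2\le\delta^3$, and the following hold as long as $\int_0^t\|z\|^2\le d^{-3}$. Typical neurons have $\|w_j\|\le B$. The other neurons contribute at most $\delta^2$ to $f_W$ in norm. Every neuron that is not stopped satisfies $\|\dot w_j\|\le B\|w_j\|$ and
\begin{equation}\label{eq:gd}
\dot w_j=\nabla U_t(w_j)+\nabla V_{z_t}(w_j)+O(\delta^3\|w_j\|).
\end{equation}
\end{lemma}

The term $\nabla V_z$ pulls the finite network toward the infinite one. As a result, only the Hessian of $U_t$ appears in the growth rate of the error.

\begin{lemma}[Energy inequality]\label{lem:energy}
In the setting of Lemma~\ref{lem:sample}, let $J$ be a set of typical neurons that are stopped in neither process. Suppose $\nabla U_t$ is $\Lambda$-Lipschitz on each segment $[v_j,w_j]$ with $j\in J$. Put $D^2=\frac1m\sum_{j\in J}\|\xi_j\|^2$ and $\rho=\|\frac1m\sum_{j\notin J}(\phi_{w_j}-\phi_{v_j})\|$. Then
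\[
\ddt D^2+d\|z\|^2\le2\Lambda D^2+Kd(\sigma^2+\rho^2)+B(D^3+\delta^3).
\]
\end{lemma}

In Stage 1 we take $J$ to be the bulk. The error of a rare neuron may be amplified by $d^K$, but such neurons have probability only $d^{-C/K}$. In Stage 2 we take $J$ to be all typical neurons and use $\int\Lambda_t\le KC\log d$.

\section{Conclusions and Discussions}

The theorem of \citet{lmz} reduces to the scalar equations \eqref{eq:rate} and \eqref{eq:lv} and one energy inequality. We have not optimized the exponent $A$. Like the original argument, ours needs sign symmetry, and it uses truncation to separate the selection of the winners from their growth. It therefore does not cover non-orthogonal targets or gradient descent without truncation.

\appendix

\section{Proof of the Infinite-Width Case}\label{app:inf}

\subsection{The Potential}

\begin{lemma}\label{lem:basic}
Let $w\ne0$.
\begin{enumerate}
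\item[(a)] We have $\|\xi^\top\nabla\phi_w\|\le2\|w\|\|\xi\|$, and hence $\|\nabla V_F(w)\|\le2d\|F\|\|w\|$. Moreover,
\[
\|\phi_{w+\xi}-\phi_w-\xi^\top\nabla\phi_w\|\le K(\|w\|+\|\xi\|)^{1/2}\|\xi\|^{3/2}.
\]
\item[(b)] If $F$ is continuous and $|F(x)|\le\|x\|$, then $V_F$ is $C^2$ away from $0$ and $\|\nabla^2V_F(w)\|\le d^2$.
\item[(c)] For unit vectors $u,\xi$, the function $H_u(w)=\|w\|^2g((u^\top\bar w)^2)$ satisfies
\[
|\xi^\top\nabla^2H_u(w)\xi|\le K(u^\top\bar w)^2\big((u^\top\bar w)^2+(u^\top\xi)^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By homogeneity we may take $\|w\|=1$.

(a) The first bound follows from
\begin{equation}\label{eq:gradphi}
\nabla\phi_w(x)=\|w\|(I+\bar w\bar w^\top)\,x\,\mathbf 1\{w^\top x>0\}.
\end{equation}
It implies the remainder bound when $\|\xi\|\ge1/2$. For smaller $\xi$, the Taylor remainder of the ReLU factor is at most $|\xi^\top x|$. It vanishes unless $w^\top x$ and $(w+\xi)^\top x$ differ in sign, which defines a double wedge of angle $O(\|\xi\|)$ in the plane of $w$ and $\xi$. In polar coordinates its squared norm is thus $O(\|\xi\|^3)$. The smooth factor $\|w\|$ adds $O(\|\xi\|^2)$ to the remainder.

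(b) The function $w\mapsto\E[F(x)\relu(w^\top x)]$ has gradient $\E[F(x)x\mathbf 1\{w^\top x>0\}]$ and Hessian $(2\pi)^{-1/2}\E[F(x)xx^\top\mid w^\top x=0]$. All three are $O(\sqrt d)$, so the product rule gives $\|\nabla^2V_F\|\le Kd^{3/2}$.

(c) Along the line $w+y\xi$, the first two derivatives of $\rho=u^\top\bar w$ at $y=0$ are $O(|\rho|+|u^\top\xi|)$, and $(\rho')^2\le1-\rho^2$. The function $g(\rho^2)$ is $O(\rho^4)$, its derivative in $\rho$ is $O(|\rho|^3)$, and its second derivative is at most $\rho^2/\sqrt{1-\rho^2}$. Apply the chain rule. The factor $(\rho')^2$ cancels the singularity at $|\rho|=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
Each class of neurons is invariant under sign changes, so in $f_t$ we may replace $\phi_v$ by $\frac12\|v\||v^\top x|$. Let $v'$ be $v$ with its coordinate of largest magnitude, $v_i$, set to zero. Comparing both terms with $v_i^2|x_i|$ gives
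\[
\Big|\|v\||v^\top x|-\sum_kv_k^2|x_k|\Big|\le3\|v\|\|v'\|\|x\|\le3\|x\|\sum_{k\ne l}|v_kv_l|,
\]
where we used $\|v\|^2\|v'\|^2\le\sum_{k\ne l}v_k^2v_l^2$. So the rare neurons contribute $\frac1d\sum_k\gamma_k|x_k|+O(\Xi\|x\|)$ to $f_t$. Also, Lemma~\ref{lem:basic}(b) gives $\|\nabla U_t(v)\|\le2d^3\|v\|$, whence $|f_t(x)-f_{[t]}(x)|\le d^5h\|x\|$.

Let $\mu=\frac d2\E[\|v\|^2\delta_{\bar v};\text{bulk}]$. This measure on the sphere has second moment matrix $\operatorname{diag}(\beta)$. By \eqref{eq:kernel} and Lemma~\ref{lem:basic}(b),
\[
4U_t(w)=\sum_kM_kw_k^2+\sum_kb_kH_{e_k}(w)-\int H_u(w)\,\mathrm d\mu(u)+E(w),\qquad\|\nabla^2E\|\le Kd^2(\Xi+d^5h).
\]
For every unit vector $\xi$, averaging over the signs of $u$ gives
\[
\int(u^\top\xi)^4\mathrm d\mu\le3\int\Big(\sum_ku_k^2\xi_k^2\Big)^2\mathrm d\mu\le3\max_k\int u_k^4\,\mathrm d\mu\le2\varepsilon_t .
\]
By Lemma~\ref{lem:basic}(c), the last two terms of $4U_t$ therefore have Hessian $O(\varepsilon_t)$, and the second has Hessian $O(\|b\|_\infty\|\bar w\|_\infty^2)$. This proves \eqref{eq:hess}. For \eqref{eq:rate}, differentiate the first two terms and apply \eqref{eq:even} to the rest.
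\end{proof}

\subsection{Stage 1: Selecting the Winners}

The following maximum principle is used in both stages.

\begin{lemma}[Relaxation]\label{lem:relax}
Let $s_1,\dots,s_d$ be positive functions with $s_k(0)\asymp1$, and put $r_k=\alpha_k-s_k$ and $\Delta=\sum_kr_k$. Suppose that
\[
\ddt\log s_k=\Delta+\nu_kr_k+O(F),\qquad\nu_k(t)\in[\tfrac12,1],
\]
where $F(t)$ is a constant or $1/(1+t)$. If $\int F\le1$, then $s_k\asymp1$ throughout. If $s_k\asymp1$ throughout, then
\[
\|r\|_\infty+|\Delta|\le|\Delta(0)|e^{-d\cdot t/K}+K\big(e^{-t/K}+F(t)\big).
\]
\end{lemma}

\begin{proof}
Let $x_k=\log(s_k/\alpha_k)$, and let $\omega$ be the diameter of $\{0,x_1,\dots,x_d\}$. If the $x_k$ take both signs, $\Delta$ cancels from $\dot\omega$. If they have one sign, $\Delta$ has the opposite sign and only decreases $\omega$. Since $r_k=\alpha_k(1-e^{x_k})$, in either case
\[
\dot\omega\le-\min(\omega,1)/K+KF.
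\]
This gives the first claim. When $s_k\asymp1$, it also gives $\|r\|_\infty\le K\omega\le K(e^{-t/K}+F)$. Finally, $\dot\Delta=-(\sum_ks_k)\big(\Delta+O(\|r\|_\infty+F)\big)$ with $\sum_ks_k\asymp d$. Integrating this bounds $\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
For a continuity argument, assume that in every bulk neuron each $v_k^2$ stays within a factor $\log\log d$ of its initial value. Put $\epsilon_1=\sqrt{\log d}/d$, so that $\epsilon_1T_1=o(1)$.

\emph{The bulk masses.} Rare neurons have norm at most $R$, so \eqref{eq:tails} gives $\gamma_k,\Xi\le d^{-10}$ for large $C$. We may therefore replace $b_k$ by $\alpha_k$ and $s_k$ by $\beta_k$ in \eqref{eq:rate}. Gaussian moments and the assumption show that $\varepsilon_t$ and
\[
\beta_k^{-1}\,d\,\E\Big[v_k^2\Big(p_k+\sum_lp_l^2\Big);\text{bulk}\Big]
\]
are both at most $(\log\log d)^K/d\le\epsilon_1$. Averaging \eqref{eq:rate} then gives $\ddt\log\beta_k=M_k+O(\epsilon_1)$, with $\beta_k(0)=\frac12+o(1)$. Lemma~\ref{lem:relax} yields
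\begin{equation}\label{eq:background}
\beta_k\asymp1,\qquad\int\|M\|_\infty\le K,\qquad |\beta_k-\alpha_k|+|\Delta|=o(1)\ \text{ for }t\ge\sqrt d.
\end{equation}

\emph{Unmarked coordinates.} Let $u$ solve $\dot u=\nabla U_t(u)$ from a typical point, without stopping. Put $X_k=\exp\int_0^t\alpha_kg'(p_k)\ge1$. Integrating \eqref{eq:rate} gives
\begin{equation}\label{eq:explicit}
u_k^2=(2+o(1))\,\beta_kX_k\,u_k(0)^2\exp\Big(-\int_0^t\sum_l\alpha_l\psi(p_l)\Big),
\qquad\text{so}\qquad
p_k=\vartheta_k\frac{q_kX_k}{\sum_lq_lX_l}.
\end{equation}
By \eqref{eq:background}, $\vartheta_k\asymp1$ always and $\vartheta_k=1+o(1)$ for $t\ge\sqrt d$. Let $k$ be unmarked. While $X_k\le20$ we have $p_k\le\vartheta_kq_kX_k=o(1)$, and therefore
\[
-\ddt X_k^{-1}=\alpha_kg'(p_k)/X_k\le(1+o(1))\vartheta_k\alpha_kq_k/12 .
\]
As $\sqrt d=o(T_1)$, this gives $X_k^{-1}\ge1-(1+o(1))q_k/\theta_k$. Hence $X_k\le11$ and $p_k\le K/T_1$ throughout. If $q_k\le0.01\theta_k$, we even have $X_k\le1.02$. For a bulk neuron, \eqref{eq:explicit} now gives $u_k^2\asymp u_k(0)^2$, which closes the continuity argument.

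\emph{The Hessian.} Weighting \eqref{eq:rate} by $p_k$ and summing gives
\[
\ddt\log\|u\|^2=\sum_kp_kM_k+\sum_k\alpha_kg(p_k)+O(\epsilon_1).
\]
So $\|u\|\ge1/K$, and $\int\sum_kp_k^2\le K\log d$ as long as $\|u\|\le2R$. At the largest coordinate, \eqref{eq:rate} gives
\[
\ddt\log\|u\|_\infty^2\ge\|p\|_\infty/K-K\sum_kp_k^2-\|M\|_\infty-K\epsilon_1.
\]
Hence $\int\|p\|_\infty\le K\log d$ over the same period. Moving $u$ by $1/d$ changes $\|p\|_\infty$ by at most a constant factor. Part (a) now follows from \eqref{eq:hess}, using $\|p\|_\infty\le K/T_1$ for the bulk.

\emph{Winners.} For an $i$-winner let $Y=q_iX_i$. For $t\ge\sqrt d$, \eqref{eq:explicit} gives $p_i\ge(1-o(1))Y/(Y+1.02)$. Since $\dot Y\ge\alpha_ip_iY/12$,
\[
\ddt\big(\log Y-1.02/Y\big)\ge(1-o(1))\alpha_i/12.
\]
The quantity in parentheses starts above $-0.93/\theta_i$, and it gains at least $(1-o(1))/\theta_i$ by time $T_1$. So $Y(T_1)\ge d$, and $1-p_i\le K/d$ at that time if the neuron has not stopped. If it has stopped, then $\|v\|^2=R^2\ge d$, while $\sum_{k\ne i}v_k^2\le K$ by \eqref{eq:explicit}. Again $1-p_i\le K/d$. This completes (b).
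\end{proof}

\subsection{Stage 2: Competition of the Masses}

Time restarts at $0$, and $\epsilon=d^{-2/3}$. We first study the system \eqref{eq:lv} on its own.

\begin{lemma}[Competition]\label{lem:lv}
Suppose that \eqref{eq:lv} and the bounds $s_k,|\Delta|\le\log d$ hold on $[0,T']$, where $T'\le d^{1/10}$, with initial values as in Proposition~\ref{prop:one}(b). Let $t_*$ be the first time by which every $\gamma_k$ has reached $\alpha_k/2$, or $T'$ if there is no such time. Then on $[0,T']$:
\begin{enumerate}
\item[(a)] $s_k\asymp1$ and $|\Delta|\le K$.
\item[(b)] For $t\le\log^{5/4}d$, we have $|\log\beta_k|=o(\log d)$ and $\int_0^t\|b^-\|_\infty=o(\log d)$.
\item[(c)] For $t>t_*$, we have $\beta_k+|b_k|+|\Delta|\le K/(1+t-t_*)$, and $\max_k\beta_k/\min_k\beta_k$ is at most $K$ times its value at $t_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two identities, both immediate from $b_k=r_k+\beta_k$:
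\begin{align}
M_k+cb_k&=\Delta+(\tfrac12+c)r_k+c\beta_k,\label{eq:id1}\\
(1+2c)M_k&=(M_k+cb_k)+2c\Delta-c\beta_k.\label{eq:id2}
\end{align}

(a) Let $\mathcal E=\Delta^2/d+\av(\frac12r_k^2+cb_k^2)$ and $G_k=\beta_kM_k^2+\gamma_k(M_k+cb_k)^2$. Then $\dot{\mathcal E}=-2\av G_k+O(\epsilon\log^2d)$, so $\mathcal E\le K$ and $\int\av G_k\le K$. Next,
\begin{equation}\label{eq:s}
\dot s_k=s_k(\Delta+\tfrac12r_k)+c\gamma_kb_k+O(\epsilon(1+s_k)).
\end{equation}
Summing over $k$ and using $\mathcal E\le K$ gives $\dot\Delta=-(d-\Delta)\Delta+O(d)$, so $|\Delta|\le K$. Then $\dot s_k\le s_k(K-s_k/2)+o(1)$, so $s_k\le K$ and $G_k\le K$.

For the lower bound, we claim that if $s_k\ge s_0$, where $s_0>0$ is a constant, then
\begin{equation}\label{eq:nearcrit}
|\Delta+\nu r_k|\le KG_k^{1/3}\qquad\text{for some }\nu\in\{\tfrac12,\tfrac12+c\}.
\end{equation}
Indeed, if $\beta_k\ge\min(G_k^{1/3},s_0/2)$, use $M_k^2\le G_k/\beta_k$. Otherwise $\gamma_k\ge s_0/2$ and $\beta_k<G_k^{1/3}$, and we use \eqref{eq:id1}.

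Suppose $\Delta<0$. Then $r_k\ge|\Delta|/K-KG_k^{1/3}$ for every $k$. This follows from \eqref{eq:nearcrit} if $s_k\ge\alpha_k/2$, and from $|\Delta|\le K$ if not. Since $\sum_kr_k<0$, averaging gives $|\Delta|^3\le K\av G_k$. Hence $\int(\Delta^-)^3\le K$. While $\sqrt\epsilon\le s_k\le\alpha_k/2$, \eqref{eq:s} gives
\[
\ddt\log s_k\ge\tfrac1{5\kappa}-\Delta^-\ge-K(\Delta^-)^3 .
\]
Therefore $s_k\ge1/K$.

(b) Now \eqref{eq:nearcrit} holds for all $k$. When $\Delta>0$ it gives $r_k\le-\Delta+KG_k^{1/3}$, and averaging again gives $\Delta^3\le K\av G_k$. So $\int|\Delta|^3\le K$, and H\"older's inequality gives $\int_0^t|\Delta|\le Kt^{2/3}=o(\log d)$.

Let $y=\max_k(\log(\gamma_k/\alpha_k))^+$. If $y>0$, a maximizing $k$ has $r_k\le b_k\le-\|b^-\|_\infty/\kappa^2$. Thus $\dot y\le|\Delta|-\|b^-\|_\infty/K+K\epsilon$ almost everywhere. As $y(0)=0$ and $y\ge0$, this bounds $\int\|b^-\|_\infty$ as claimed.

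Wherever $\gamma_k\asymp1$, \eqref{eq:id2} reads
\begin{equation}\label{eq:key}
\ddt\big[(1+2c)\log\beta_k-\log\gamma_k\big]=2c\Delta-c\beta_k+O(\epsilon).
\end{equation}
By (a), this applies on every interval on which $\beta_k\le1/\log d$. Over such an interval $\log\beta_k$ falls by at most $K+\int|\Delta|+t/\log d=o(\log d)$.

(c) While $\sqrt\epsilon\le\gamma_k\le\alpha_k/2$, we have $\ddt\log(\gamma_k/\beta_k)=cb_k+o(1)>0$. So once $\gamma_k$ has reached $\alpha_k/2$, the ratio $\gamma_k/\beta_k$ stays above $1/K$, and $\gamma_k\asymp1$ by (a).

For $t>t_*$, averaging \eqref{eq:id1} gives $\ddt\av\log\gamma_l=\Delta+c\av\beta_l+O(\epsilon)$, because $\av r_l=\Delta/d$. We use this to eliminate $\Delta$ from \eqref{eq:key}. Define
\[
\tilde\beta_k=\beta_k\exp\Big(-\frac{\log\gamma_k+2c\av\log\gamma_l}{1+2c}\Big)\asymp\beta_k .
\]
Then
\[
(1+2c)\,\ddt\log\tilde\beta_k=-c\beta_k-2c^2\av\beta_l+O(\epsilon).
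\]
The error has integral $o(1)$. Thus $\ddt\log\tilde\beta_k\le-\tilde\beta_k/K+K\epsilon$ gives $\beta_k\le K/(1+t-t_*)$. Also $\ddt\log(\tilde\beta_k/\tilde\beta_l)\le K\epsilon$ whenever $\beta_k\ge\beta_l$, which proves the claim about the ratio. Finally, \eqref{eq:s} can be written as
\[
\ddt\log s_k=\Delta+(\tfrac12+c\gamma_k/s_k)r_k+O(\beta_k+\epsilon).
\]
Lemma~\ref{lem:relax}, started at $t_*$, now bounds $\Delta$ and $r_k$, and hence $b_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
For a continuity argument, assume on $[0,T']$ that
\begin{equation}\label{eq:boot}
\|p\|_\infty\le d^{-0.8}\text{ in the bulk},\qquad\Xi\le d^{-4},\qquad s_k,|\Delta|\le\log d.
\end{equation}

\emph{The mass equations.} Under \eqref{eq:boot} we have $\varepsilon_t\le\epsilon$, and \eqref{eq:rate} gives $\ddt\log v_k^2=M_k+O(\epsilon)$ in the bulk. Since $g'(p)-\psi(p)=c+O(1-p)$, it also gives, for every typical neuron,
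\begin{equation}\label{eq:axis}
\ddt\log v_k^2=M_k+cb_k+O\big(\epsilon_*+(1-p_k)\log d\big),\qquad \epsilon_*:=d^{-0.8}\log d.
\end{equation}
Now average, using $v_k^2(1-p_k)\le\sum_{l\ne k}|v_kv_l|$ for the rare neurons. This proves \eqref{eq:lv}. Lemma~\ref{lem:lv} therefore applies, and its part (a) improves the last bound in \eqref{eq:boot}.

\emph{The winners bound $t_*$.} Let $t\le\min(t_*,\log^{5/4}d)$. By Lemma~\ref{lem:lv}(b) and \eqref{eq:lv}, both $|\int_0^tM_k|$ and $\int_0^t\|b^-\|_\infty$ are $o(\log d)$. By \eqref{eq:rate},
\[
\ddt\log(v_k^2/v_l^2)\le M_k-M_l+K(p_k+\|b^-\|_\infty+\epsilon)\quad\text{for all }l,
\]
so $p_k(t)\le d^{o(1)}p_k(0)\exp(K\int_0^tp_k)$. An unmarked coordinate starts with $p_k\le d^{-1+o(1)}$. It therefore keeps $\int_0^tp_k=o(1)$ and $p_k(t)\le d^{o(1)}p_k(0)$. In particular, an $i$-winner keeps $1-p_i\le d^{-1+o(1)}$. By \eqref{eq:tails} and \eqref{eq:axis},
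\begin{equation}\label{eq:budget}
K\ge\gamma_i(t)\ge d^{-1.1n_i-o(1)}\exp\Big(c\int_0^tb_i\Big),\qquad\text{so}\qquad c\int_0^tb_i^+\le(1.1n_i+o(1))\log d.
\end{equation}
Some $i$ has $b_i\ge\alpha_i/2$ on all of $[0,t_*]$. Hence $t_*\le KC\log d$, and these estimates hold up to $t_*$.

\emph{The cross mass.} By convexity of $g$,
\[
g'(p)-2\psi(p)=2\big[g(p)+(\tfrac12-p)g'(p)\big]\le2g(\tfrac12)\le c/2 .
\]
The left side is also at most $Kp$. Adding \eqref{eq:rate} for two distinct coordinates $k,l$ therefore gives
\[
\ddt\log|v_kv_l|\le\sum_{i\in\{k,l\}}\Big(\tfrac12M_i+\min\big(\tfrac c4,Kp_i\big)b_i^+\Big)+K(\|b^-\|_\infty+\epsilon).
\]
Up to time $t_*$, an unmarked index $i$ contributes a growth factor $d^{o(1)}$. A marked one contributes at most $d^{0.275n_i+o(1)}$, by \eqref{eq:budget}. So a rare neuron has $|v_kv_l|\le R^2\max_{i\text{ marked}}d^{0.55n_i+o(1)}$, and \eqref{eq:tails} gives
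\[
\Xi\le d^2R^2\sum_id^{(0.55-0.9)n_i+o(1)}\le d^{K-C/K}\qquad(t\le t_*).
\]

\emph{Conclusion.} Lemma~\ref{lem:lv}(a),(c) and \eqref{eq:hess} give $\E\|v\|^2=2\av s_k\le K$ and the stated bound on $\Lambda_t$. By \eqref{eq:even}, every coordinate then grows by at most a factor $d^K$ after $t_*$. Thus $\Xi\le d^{K-C/K}\le d^{-5}$ on all of $[0,T']$ when $C$ is large. In the bulk, $v_k^2/\beta_k$ changes only by a factor $1+o(1)$. By Lemma~\ref{lem:lv}(b),(c),
\[
p_k(t)\le Kp_k(0)\,\frac{\max_l\beta_l}{\min_l\beta_l}\le d^{-1+o(1)}.
\]
This improves the remaining bounds in \eqref{eq:boot}.
\end{proof}

\section{Proof of the Finite-Width Case}\label{app:fin}

\subsection{Sampling and Discretization}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
By independence, $\E\sigma_t^2\le B(1/m+h^2)$. Also, $\E[(1+\|w^0\|)^2;\text{not typical}]$ is smaller than every inverse power of $d$. Markov's inequality gives the claim about $\sigma$, and
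\begin{equation}\label{eq:atyp}
\frac1m\sum_{j\text{ not typical}}(1+\|w_j(0)\|)^2\le\delta^3.
\end{equation}

Let $\hat\E$ denote the sample average. If a class of sets $S$ cuts at most $n$ subsets from any $N$ points, symmetrization and Massart's lemma give
\[
\E\sup_S|(\hat\E-\E)[F\mathbf 1_S]|\le K\|F\|\sqrt{\log(2n)/N}.
\]
For intersections of two half-spaces through the origin, Sauer's lemma gives $n\le(N+1)^{2d}$ \citep[Chapters 6 and 26]{ssbd}. Apply this to each $F=x_kx_l$ and use Markov's inequality. With probability $1-d^{-2}$,
\[
\sup_{u,w}\big\|(\hat\E-\E)\big[xx^\top\mathbf 1\{u^\top x>0,\ w^\top x>0\}\big]\big\|\le\delta^4.
\]
The same argument applies to closed half-spaces, so the convention for $\relu'(0)$ does not matter.

Suppose $\frac1m\sum_j\|w_j\|^2\le B$ at the start of a step. Then $f^\star-f_W$ is a combination of unit ReLUs with total weight at most $B$. By \eqref{eq:gradphi}, the velocity of $w_j$ is at most $B\|w_j\|$, and it differs from $\nabla V_{f^\star-f_W}(w_j)$ by at most $B\delta^4\|w_j\|$. During the step this gradient changes by at most $Bh\|w_j\|$, by Lemma~\ref{lem:basic}(a),(b). Since $V_{f^\star-f_{W(t)}}=U_t+V_{z_t}$, equation \eqref{eq:gd} holds during the step.

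It remains to bound the norms, by induction over the steps. In Stage 1, truncation gives $\|w_j\|\le\max(2R,\|w_j(0)\|)$. In Stage 2, \eqref{eq:gd} gives
\[
\ddt\log\|w_j\|\le\Lambda_{t-T_1}+2d\|z_t\|+K\delta^3,
\]
and the right side has integral at most $KC\log d$. Hence $\|w_j\|\le B(1+\|w_j(0)\|)$, with an exponent that does not depend on the bound assumed at the start of the step. Together with \eqref{eq:atyp}, this continues the induction and proves the remaining claims.
\end{proof}

\subsection{Error Propagation}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Subtract \eqref{eq:flow} from \eqref{eq:gd} and take the inner product with $\xi_j$. This gives
\[
\tfrac12\ddt D^2\le\Lambda D^2+\frac{\pi d}4\Big\langle z,\frac1m\sum_{j\in J}\xi_j^\top\nabla\phi_{w_j}\Big\rangle+B\delta^3 .
\]
By Lemma~\ref{lem:basic}(a) and Jensen's inequality, the second entry of the inner product is within $BD^{3/2}$ of $\frac1m\sum_{j\in J}(\phi_{w_j}-\phi_{v_j})$. That function is within $\sigma+\rho$ of $-z$. So the inner product is at most $-\|z\|^2+\|z\|(\sigma+\rho+BD^{3/2})$, and Young's inequality finishes the proof.
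\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Lemma~\ref{lem:sample}.

\emph{Stage 1: individual errors.} For a continuity argument, assume $\int_0^t\|z\|^2\le\delta^2$. Fix a typical $j$, and let $u$ solve $\dot u=\nabla U_t(u)$ from $w_j(0)$ without stopping. Until $w_j$ stops, we have $\|w_j\|\le R+\delta$. As long as also $\|w_j-u\|\le1/d$, we have $\|u\|\le2R$ and
\[
\ddt\|w_j-u\|\le\Lambda_t(u)\|w_j-u\|+KR(d\|z\|+\delta^3).
\]
Gronwall's inequality and Proposition~\ref{prop:one}(a) give $\|w_j-u\|\le\delta_1:=d^K\delta$ until $w_j$ stops.

The neurons $w_j$ and $v_j$ may stop at different times. Let $\tau(y)$ be the first time at which $\|u\|\ge y$, or $T_1$ if there is none. Neither neuron stops before $\tau(R-\delta_1)$, and neither moves in this stage after $\tau(R+3\delta_1)$. In between, $u$ has speed at most $d^K$. Therefore
\[
\|\xi_j\|\le Z_j:=\delta_1+d^K\big(\tau(R+3\delta_1)-\tau(R-\delta_1)\big).
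\]
The formula for $Z_j$ depends only on $w_j(0)$ and makes sense for every nonzero initial point. In the bulk, $Z_j=\delta_1$.

We bound $Z_j$ by averaging over the initial norm. Condition on the initial direction. By homogeneity, $\tau(y)=\tau_0(\log y-\log\|w_j(0)\|)$ for a nondecreasing function $\tau_0$ with values in $[0,T_1]$. Such a function satisfies $\int_{\mathbb R}(\tau_0(y+a)-\tau_0(y))\,\mathrm dy\le aT_1$ for $a>0$. The variable $\log\|w_j(0)\|$ is independent of the direction, and by Stirling's formula its density is at most $K\sqrt d$. So the conditional mean of $Z_j$ is at most $d^K\delta$. Marks depend only on the direction, so \eqref{eq:tails} and Markov's inequality give, with probability $1-O(d^{-2})$,
\begin{equation}\label{eq:Z}
\frac1m\sum_{j\text{ typical}}Z_j\le d^K\delta,\qquad\frac1m\sum_{j\text{ rare}}Z_j\le d^{K-C/K}\delta.
\end{equation}

\emph{Stage 1: average error.} Apply Lemma~\ref{lem:energy} with $J$ the bulk. Here $D(0)=0$ and $D\le\delta_1$, and $\int\Lambda\le K$ by Proposition~\ref{prop:one}(a). Lemma~\ref{lem:basic}(a) and \eqref{eq:Z} give $\rho\le d^{K-C/K}\delta+\delta^2$. By Gronwall's inequality,
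\[
\int_0^t\|z\|^2\le d^{K-C/K}\delta^2+B\delta^3\le\delta^2/2,
\]
where the last step holds for large $C$ because $K$ does not depend on $C$. This closes the continuity argument on $[0,T_1]$.

\emph{Stage 2.} Now let $J$ be the set of all typical neurons. By \eqref{eq:Z} and $\|\xi_j(T_1)\|\le3R$, we start with $D(T_1)^2\le B\delta$. For a last continuity argument, assume $D^2+\int_0^t\|z\|^2\le\delta^{2/3}$. No typical neuron stops, since $\|w_j\|^2\le B<1/\lambda_1$. Moreover $\rho\le\delta^2$ and $D^3\le\delta$, and $\exp(2\int\Lambda)\le B$ by Proposition~\ref{prop:two}. Lemma~\ref{lem:energy} and Gronwall's inequality give $D^2+\int_0^t\|z\|^2\le B\delta$, which improves the assumption.

At the final time, $\|z_T\|\le\sigma_T+BD+\delta^2\le d^{-2}$. With Theorem~\ref{thm:inf}, we conclude that
\[
L(\hat W)\le2\|f^\star-f_T\|^2+2\|z_T\|^2\le d^{-1-10Q+o(1)}\le d^{-1-9Q}.
\]
The total failure probability is $O(d^{-2})\le1/d$.
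\end{proof}

\end{document}
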